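# A Short Proof That the Metropolis Algorithm Finds a Planted Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jerrum and Sorkin that simulated annealing at a suitable fixed temperature $T$ finds the minimum bisection of a random graph in $\mathcal G_{4n,p,r}$. (Such a graph has two planted classes of $2n$ vertices, with edge probability $p$ inside a class and $r$ between classes.) The process is theirs: it exchanges pairs of vertices under the sigmoid acceptance rule. We show that if $\varepsilon>0$ is fixed and $n^{3/4+\varepsilon}\le T\le n^{1-\varepsilon}(p-r)$, then from any initial state it reaches the unique minimum bisection in $O(n^{2+\varepsilon})$ steps, except with probability $\exp(-n^{\Omega(1)})$. The original theorem is the case $p-r=n^{-1/6+2\varepsilon}$, $T=n^{5/6+\varepsilon}$. The proof rests on one calculation, which shows that the square of a weighted imbalance drifts upward at every state not already close to the optimum. Gaps $p-r$ of order $n^{-1/4}$ or less are not covered.

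## 1 Introduction

Simulated annealing [8] searches for a solution of low cost by making random local changes, and a temperature determines how readily it accepts a change for the worse. When the temperature is held fixed, the method is known as the *Metropolis algorithm*. Even on a random instance it is awkward to analyze. The current solution soon depends on the instance, so an estimate that is likely to hold at any one fixed solution need not hold at the solutions actually visited.

Jerrum and Sorkin [7] overcame this obstacle for graph bisection, the problem of splitting the vertices of a graph into equal halves while cutting as few edges as possible. A random graph in $\mathcal G_{4n,p,r}$ has $2n$ white and $2n$ black vertices. Its edges are present independently, with probability $p$ when the ends agree in color and $r<p$ when they differ. Theorem 6.1 of [7] says that if $p-r=n^{-1/6+2\varepsilon}$, then the Metropolis algorithm at temperature $n^{5/6+\varepsilon}$ is overwhelmingly likely to reach the unique minimum bisection in $O(n^{2+\varepsilon})$ steps.

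Theirs is the only earlier proof of this statement that we know. It follows the *imbalance*, which measures how unevenly the white vertices are shared between the halves. The transition probabilities of the imbalance are concentrated at each fixed state, but not at all states simultaneously. To show that the exceptional states are avoided, Jerrum and Sorkin couple the algorithm to a second process that cannot see the graph, and count the ways of correcting that process when it goes astray. They then compare the imbalance with three different random walks, the last of which requires a count of "unreliable" vertices.

We follow a different quantity, for which there are no exceptional states. Give each vertex a weight proportional to its number of white neighbors minus its number of black neighbors, and take the difference in weight between the two halves. The main random error in the drift of the ordinary imbalance is absorbed into this *weighted imbalance*. Given two standard properties of the graph, one Taylor expansion shows that its square increases in expectation at every state far from the planted bisection. Near the planted bisection, all vertices are pulled toward their proper sides. No auxiliary process or comparison with random walks is needed, and the only results we quote are Hoeffding's inequality and the usual net bound for the norm of a matrix.

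The outcome is Theorem 5.1, which gives the same time bound whenever $n^{3/4+\varepsilon}\le T\le n^{1-\varepsilon}(p-r)$. In the parameterization $p-r=\Theta(n^{\Delta-2})$ of [7], a suitable temperature therefore exists for $7/4<\Delta\le2$, compared with $11/6<\Delta\le 2$ there. We do not treat $3/2<\Delta\le7/4$, nor the faster algorithm with modified moves that is mentioned in [7]. The exponent $7/4$ is not new for local search, since Carson and Impagliazzo [3] reached it for randomized hillclimbing, and went further with a specially designed hillclimber. Those algorithms work at temperature zero.

The work closest to ours in method is that of Gheissari, Grant, and Yu [5], on Langevin dynamics on the sphere for a spiked random matrix. They obtain a drift bound that is uniform over states by following the squared correlation with the top eigenvector of the observed matrix. Our weights are an explicit substitute for such an eigenvector, namely one step of the power method applied to the planted coloring. Liu, Mohanty, Raghavendra, Rajaraman, and Wu [10] also use only a spectral bound on the noise. They show that, for a strong enough spike, single-site Glauber dynamics attains constant correlation with the planted vector from any start. Magnetizations weighted by the disorder appear in [2], and drift calculations with the hyperbolic tangent are standard for the mean-field Ising model [9]. Finally, our Lemma 5.3 reproves the easy case of [7, Lemma 6.5], in which no vertex is unreliable.

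## 2 The Process and Its Notation

### 2.1 Moves and their cost

Let $G$ be a graph on a set $V$ of $4n$ vertices, with $e(G)$ edges and adjacency matrix $A$. For $a,b\in\mathbf R^V$ we use the normalized inner product and norm

$$\langle a,b\rangle=\frac1{4n}\sum_{i\in V}a_ib_i,\qquad \|a\|^2=\langle a,a\rangle .$$

A *state* is a partition $(L,R)$ of $V$ with $|L|=|R|=2n$. We record it as the vector $\sigma$ equal to $+1$ on $R$ and $-1$ on $L$, so $\sigma$ and $-\sigma$ describe the same bisection. The number of edges cut is

$$\mathrm{cost}(\sigma)=\tfrac12e(G)-n\langle\sigma,A\sigma\rangle. \tag{1}$$

In one step, the *Metropolis process* at temperature $T$ chooses $u\in R$ and $v\in L$ uniformly and independently, and proposes to exchange them. For any vector $a$, write $\partial a=a_u-a_v$. The exchange would raise the cost by

$$\Delta\mathrm{cost}=\partial(A\sigma)+2A_{uv}, \tag{2}$$

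where the last term appears because an edge between $u$ and $v$ remains cut. As in [7], the exchange is accepted with probability

$$\frac1{1+\exp(\Delta\mathrm{cost}/T)}=\frac{1-\theta}2,\qquad\text{where }\ \theta=\tanh\frac{\Delta\mathrm{cost}}{2T}. \tag{3}$$

Otherwise the state is unchanged. These rules are symmetric under $\sigma\mapsto-\sigma$.

### 2.2 Colors and parameters

Let $x_i=+1$ if vertex $i$ is white and $x_i=-1$ if it is black. The planted bisection is then $\pm x$. For a state $\sigma$ put

$$\mu=\langle x,\sigma\rangle,\qquad m=n(1-|\mu|).$$

The imbalance of [7] is $n|\mu|$. The state differs from the nearer of $\pm x$ at $m$ vertices of $L$ and $m$ vertices of $R$, which we call *misplaced*.

Write $\delta=p-r$ and $\eta=\sqrt n/T$. Throughout, $\varepsilon>0$ is fixed, $0\le r<p\le1$, and

$$n^{3/4+\varepsilon}\le T\le n^{1-\varepsilon}\delta. \tag{4}$$

Thus $\delta\ge n^{-1/4+2\varepsilon}$, $\eta\le n^{-1/4-\varepsilon}$ and $T\le n$, so that

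$$\eta=o(\delta),\qquad n\eta^4=o(1),\qquad 1/T\le\eta^2. \tag{5}$$

A state is *close* if $m\le n\delta/8$.

### 2.3 Randomness and averages over moves

An event holds *with overwhelming probability* if it fails with probability $O(\exp(-n^c))$ for some $c=c(\varepsilon)>0$. We may therefore assume that $n$ is large in terms of $\varepsilon$. All asymptotic estimates are uniform in $p$, $r$, $T$, and the graph, state and vertices under consideration.

The symbol $\mathbf E_{\mathcal G}$ denotes expectation over the graph. A plain $\mathbf E$ denotes expectation over the process, with the graph and starting state $\sigma$ fixed. For every vector $a$,

$$\mathbf E\,\partial a=2\langle\sigma,a\rangle,\qquad \mathbf E(\partial a)^2\le4\|a\|^2,\qquad \mathbf E(\partial x\,\partial a)=2\langle x,a\rangle+2\mu\langle\sigma,a\rangle. \tag{6}$$

The first relation is immediate, and the second follows from $(\partial a)^2\le2a_u^2+2a_v^2$. For the third, expand the product and use the independence of $u$ and $v$, together with $\mathbf Ex_u=\mu$ and $\mathbf Ex_v=-\mu$.

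## 3 Typical Graphs

Let $W=A-\mathbf E_{\mathcal G}A-pI$. The $(i,j)$ entry of $\mathbf E_{\mathcal G}A+pI$ is $\frac12(p+r)+\frac12\delta x_ix_j$. Hence, for every vector $z$ whose entries sum to zero,

$$Az=2n\delta\langle x,z\rangle\,x+Wz. \tag{7}$$

**Definition 3.1** *The graph $G$ is* typical *if*

*(a) $\|Wz\|\le9\sqrt n\,\|z\|$ for every vector $z$, and*

*(b) $|(Wx)_i|\le n^{1/2+\varepsilon}$ for every vertex $i$.*

We use two standard facts.

- *Hoeffding's inequality* [6]. If $X$ is a sum of independent mean-zero random variables confined to intervals of lengths $c_1,c_2,\dots$, then $\Pr[|X|\ge s]\le2\exp(-2s^2/\sum c_i^2)$ for all $s>0$.
- *The net bound* [11, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^{d}$ Euclidean unit vectors in $\mathbf R^d$ such that every symmetric $d\times d$ matrix $B$ has operator norm at most $2\max_{z\in\mathcal N}|z^{\mathsf T}Bz|$.

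**Claim 3.2** *With overwhelming probability, $G\in\mathcal G_{4n,p,r}$ is typical.*

**Proof** Let $B=A-\mathbf E_{\mathcal G}A$. For a Euclidean unit vector $z$, the sum $z^{\mathsf T}Bz=\sum_{i<j}2z_iz_jB_{ij}$ has independent terms, and $\sum_{i<j}(2z_iz_j)^2\le2$. So $|z^{\mathsf T}Bz|\ge4\sqrt n$ with probability at most $2e^{-16n}$. By the net bound, $B$ has operator norm at most $8\sqrt n$, except with probability $2\cdot9^{4n}e^{-16n}=e^{-\Omega(n)}$. This gives (a).

Each $(Bx)_i$ is a sum of $4n-1$ independent mean-zero terms, each confined to an interval of length 1. It exceeds $n^{1/2+\varepsilon}-1$ in absolute value with probability $\exp(-\Omega(n^{2\varepsilon}))$. A union bound over $i$ gives (b). ■

From now on $G$ is a fixed typical graph. Define

$$\lambda=\langle x,Ax\rangle,\qquad y=Ax/\lambda,\qquad \varphi=\langle y,\sigma\rangle .$$

We call $\varphi$ the *weighted imbalance* of $\sigma$.

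By (4) we have $n^{1/2+\varepsilon}\le n\delta\eta$, so (7) and (b) give $x_i(Ax)_i=2n\delta(1+O(\eta))$ for every $i$. Since $\lambda$ is the average of these numbers,

$$\lambda=2n\delta(1+O(\eta)),\qquad y_i=(1+O(\eta))\,x_i,\qquad\langle x,y\rangle=1. \tag{8}$$

All the terms $x_i(x_i-\sigma_i)$ are non-negative, and therefore

$$1-\varphi=\langle y,x-\sigma\rangle=(1+O(\eta))\langle x,x-\sigma\rangle=(1+O(\eta))(1-\mu). \tag{9}$$

Applying (9) to both $\sigma$ and $-\sigma$ shows that $|\varphi|\le1$.

As in Boppana's work [1], a spectral bound also certifies that the planted bisection is optimal.

**Claim 3.3** *In a typical graph, $\pm x$ is the unique minimum bisection.*

**Proof** Let $\sigma\ne\pm x$. By symmetry we may assume $0\le\mu<1$. The vector $z=x-\sigma$ has $\langle x,z\rangle=1-\mu$ and $\|z\|^2=2(1-\mu)$. By (8) and (9),

$$\langle z,Ax\rangle=\lambda(1-\varphi)=(2+o(1))\,n\delta(1-\mu),$$

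while by (7) and (a),

$$\langle z,Az\rangle\le2n\delta(1-\mu)^2+18\sqrt n\,(1-\mu)\le(2+o(1))\,n\delta(1-\mu).$$

Now (1) gives $\mathrm{cost}(\sigma)-\mathrm{cost}(x)=n\big(2\langle z,Ax\rangle-\langle z,Az\rangle\big)>0$. ■

## 4 Progress of Annealing: A Single Step

Fix a state $\sigma$, and let $S$ be the change in $4n\varphi$ during one step. Thus $S=-2\,\partial y$ if the exchange is accepted, and $S=0$ otherwise. Put

$$\gamma=\lambda/T,\qquad t=\tanh(\gamma\varphi).$$

By (4) and (8), $\gamma\ge n^\varepsilon$.

**Claim 4.1** *At every state of a typical graph,*

$$\mathbf ES=(1+\mu\varphi)\,t-2\varphi+O\big((1-t^2)|\mu|\eta+\eta^2\big) \tag{10}$$

*and*

$$\mathbf ES^2\ge4(1-|t|)-O(\eta). \tag{11}$$

**Proof** Since $A$ is symmetric, $\langle x,A\sigma\rangle=\lambda\varphi$. We can therefore write

$$A\sigma=\lambda\varphi\,x+g,\qquad\text{with }\ \langle x,g\rangle=0 .$$

By (7), $g$ is the component of $W\sigma$ orthogonal to $x$, so $\|g\|\le9\sqrt n$. Equation (2) now gives

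$$\theta=\tanh\big(\tfrac12\gamma\varphi\,\partial x+w\big),\qquad\text{where }\ w=\frac{\partial g+2A_{uv}}{2T}.$$

From (6) and (5),

$$\mathbf Ew^2=O(\eta^2),\qquad \mathbf E(w\,\partial x)=\frac{\mu\langle\sigma,g\rangle}{T}+O(1/T)=O(|\mu|\eta+\eta^2). \tag{12}$$

In particular $\mathbf E|w|=O(\eta)$.

Because $\partial x\in\{0,\pm2\}$, we have $\tanh(\frac12\gamma\varphi\,\partial x)=\frac12t\,\partial x$. Let $\rho=\theta-\frac12t\,\partial x$. Then $|\rho|\le|w|$, since $\tanh$ is 1-Lipschitz. When $\partial x\neq0$, Taylor's theorem at $\pm\gamma\varphi$ gives the finer estimate $\rho=(1-t^2)w+O(w^2)$. Also $\partial y=\partial x+O(\eta)$ by (8). Hence for every proposed pair,

$$\theta\,\partial y=\tfrac12t\,\partial x\,\partial y+\rho\,\partial y=\tfrac12t\,\partial x\,\partial y+(1-t^2)\,w\,\partial x+O(w^2+\eta|w|).$$

By (3), $\mathbf ES=\mathbf E(\theta\,\partial y)-\mathbf E\,\partial y$. By (6) and (8), $\mathbf E\,\partial y=2\varphi$ and $\mathbf E(\partial x\,\partial y)=2(1+\mu\varphi)$. Taking expectations in the last display and using (12) proves (10).

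For (11), use $|\theta|\le|t|+|w|$ and $\mathbf E(\partial x)^2=2+2\mu^2\ge2$ to obtain

$$\mathbf ES^2=2\,\mathbf E\big[(\partial y)^2(1-\theta)\big]\ge2(1-|t|)\,\mathbf E(\partial x)^2-O(\eta)\ge4(1-|t|)-O(\eta).\qquad■$$

The weights were chosen to make $g$ orthogonal to $x$. With the ordinary imbalance, $W\sigma$ would take the place of $g$, and (12) would contain a further term $\langle x,W\sigma\rangle/T$. The error bound near $\mu=0$ would then be $O(\eta)$ instead of $O(\eta^2)$, which is too weak for the next argument.

**Corollary 4.2** *In a typical graph, one step from any state that is not close increases $(4n\varphi)^2$ by at least 1 in expectation.*

**Proof** The expected increase is $8n\varphi\,\mathbf ES+\mathbf ES^2$. By symmetry we may assume $\varphi\ge0$, so that $t\ge 0$. Since the state is not close, (9) gives $1-\varphi\ge\delta/9$. It also gives $\mu-\varphi=O(\eta(1-\varphi))$. In particular $|\mu|\le\varphi+O(\eta)$, so the error term in (10) is $O(\eta\varphi(1-t)+\eta^2)$, and (10) can be rearranged as

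$$\mathbf ES=(1-\varphi)^2\,t+(\mu-\varphi)\varphi t-(2+O(\eta))\,\varphi(1-t)+O(\eta^2).$$

The second and third terms are negligible beside the first. For the second, this follows from $\eta=o(\delta)=o(1-\varphi)$. The third vanishes at $\varphi=0$, and otherwise

$$\frac{\varphi(1-t)}t=\frac{2\varphi}{e^{2\gamma\varphi}-1}\le\begin{cases}1/\gamma&\text{if }\varphi\le\frac12,\\[2pt] 2/(e^\gamma-1)&\text{if }\varphi>\frac12.\end{cases}$$

In each case the bound is $o((1-\varphi)^2)$, because $\gamma\ge n^\varepsilon$ and $1-\varphi\ge n^{-1/4}/9$. Consequently

$$\mathbf ES=(1+o(1))(1-\varphi)^2\,t+O(\eta^2). \tag{13}$$

Suppose that $t\ge\frac12$. Then $\varphi\ge t/\gamma\ge1/(2\gamma)$, and $\mathbf ES=\Omega(\delta^2)$ by (13) and (5). So $8n\varphi\,\mathbf ES=\Omega(n\delta^2/\gamma)=\Omega(\delta T)=\Omega(\sqrt n)$, which is more than enough.

Suppose instead that $t<\frac12$. Then $\gamma\varphi<1$, so $\varphi=o(1)$ and $t\ge\gamma\varphi/2\ge2\varphi$. By (13), $\mathbf ES\ge\varphi-C\eta^2$ for a constant $C$, and hence

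$$8n\varphi\,\mathbf ES\ge8n\varphi(\varphi-C\eta^2)\ge-2C^2n\eta^4=-o(1).$$

In this case (11) gives $\mathbf ES^2\ge2-o(1)$, so the expected increase is again at least 1. ■

## 5 Progress of Annealing: The Whole Run

We can now state the main result. Setting $p-r=n^{-1/6+2\varepsilon}$ and $T=n^{5/6+\varepsilon}$ in it gives Theorem 6.1 of [7].

**Theorem 5.1** *Fix $\varepsilon>0$, let $0\le r<p\le1$ and $n^{3/4+\varepsilon}\le T\le n^{1-\varepsilon}(p-r)$, and draw $G$ from $\mathcal G_{4n,p,r}$. Run the Metropolis process of Section 2.1 at temperature $T$ from any initial state, which may depend on $G$. With overwhelming probability, the planted bisection is the unique minimum bisection of $G$, and the process reaches it within $60n^2\lceil n^\varepsilon\rceil$ steps.*

Call a step a *slip* if it starts at a close state and increases $m$. The run divides into two regimes, before and after the first close state, which are treated in Lemmas 5.2 and 5.3 below.

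**Proof** By Claims 3.2 and 3.3 we may assume that $G$ is typical, and need only show that $\pm x$ is reached. By the two lemmas, from any state the expected time until the process either reaches $\pm x$ or slips is at most $30n^2$. By Markov's inequality, one of these events occurs in a block of $60n^2$ steps with probability at least $\frac12$, whatever the state at the start of the block. So the probability that neither occurs in $\lceil n^\varepsilon\rceil$ consecutive blocks is at most $2^{-n^\varepsilon}$. By Lemma 5.3, the probability of any slip during these blocks is at most $60n^2\lceil n^\varepsilon\rceil\exp(-2n^\varepsilon)$. ■

### 5.1 Small and moderate imbalance

The first regime needs only the classical drift argument of Foster [4].

**Lemma 5.2** *In a typical graph, from any initial state, the expected time to reach a close state is at most $16n^2$.*

**Proof** Let $\tau$ be this time, and let $F_s$ be the value of $(4n\varphi)^2$ after $\min\{s,\tau\}$ steps. Corollary 4.2 gives $\mathbf EF_{s+1}-\mathbf EF_s\ge\Pr[\tau>s]$. Since $0\le F_s\le16n^2$, summing over $s$ yields $\mathbf E\tau=\sum_{s\ge0}\Pr[\tau>s]\le16n^2$. ■

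### 5.2 Large imbalance

At a close state there are too few misplaced vertices to reverse the preference of any vertex for its own side.

**Lemma 5.3** *In a typical graph, each step is a slip with probability at most $\exp(-2n^\varepsilon)$. From any close state, the expected time until the process reaches $\pm x$ or slips is at most $14n^2$.*

**Proof** Let $\sigma$ be close, and assume by symmetry that $\mu>0$. Then $\sigma$ differs from $x$ in $2m$ entries, so by (8) every vertex $i$ satisfies

$$x_i(A\sigma)_i\ge x_i(Ax)_i-4m\ge(2-o(1))\,n\delta-\tfrac12n\delta\ge n\delta .$$

We apply (2) and (3) to the three kinds of proposed exchange.

1. If neither vertex is misplaced, the exchange increases $m$. Here $\Delta\mathrm{cost}\ge2n\delta\ge2n^\varepsilon T$, so it is accepted with probability at most $\exp(-2n^\varepsilon)$.
2. If exactly one is misplaced, the two vertices have the same color and $m$ does not change.
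3. If both are misplaced, the exchange decreases $m$ by 1. Here $\Delta\mathrm{cost}\le2-2n\delta<0$, so it is accepted with probability at least $\frac12$.

Only the first kind can cause a slip, which proves the first assertion. Until a slip occurs, the state remains close and $m$ never increases. The third kind is proposed with probability $(m/2n)^2$, so the expected time spent at a given value $m\ge1$ before any slip is at most $8n^2/m^2$. The total is at most $8n^2\sum_{m\ge1}m^{-2}<14n^2$. ■
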